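# The Least Channel Information That Accompanies a Message in Slow Gauss–Markov Rayleigh Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver that decodes a message sent over a fading channel also learns something about the fading. Yang computed this channel information for the first-order Gauss–Markov Rayleigh channel with coherence coefficient $\alpha$, and observed that it always accompanies the user message. We ask how small it can be made. Put $\epsilon=1-\alpha^2$, fix the signal to noise ratio $\rho$, and fix a rate $R$ strictly between zero and the ergodic capacity $C_E$. As $\epsilon\to0$, the least channel information per symbol has order $\sqrt\epsilon$ for deterministic encoders. We prove that it has order $\epsilon\ln^3(1/\epsilon)$ when the encoder may use private randomness. The lower bound holds for every input distribution that meets the power constraint and supports the rate. The construction multiplies a Gaussian codeword by artificial fading whose log-power is close to $1/f$ noise. If $R$ then tends to $C_E$, the two bounds agree in the leading constant, which we find explicitly.

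## I. Introduction

Shannon's capacity [1] measures how much a receiver can learn about a message. On the additive white Gaussian noise channel there is no channel state to learn. A wireless link is different, because its output

$$Y_i=G_iX_i+Z_i \tag{1}$$

depends on a fading gain $G_i$ as well as on the input $X_i$ and the noise $Z_i$. With unit fading and noise variances and input power $\rho$, a receiver that is given the gains can reach the ergodic capacity

$$C_E=E\ln(1+\rho|G_1|^2).$$

A receiver without this side information can come close to $C_E$ when the fading is slow [2], [3].

Yang [4] studied (1) with Gauss–Markov fading of coherence coefficient $\alpha$. He divided the received information into a user part $I(\boldsymbol X;\boldsymbol Y)$ and a channel part $I(\boldsymbol G;\boldsymbol X,\boldsymbol Y)$, gave a formula for the channel part, and proved that it does not increase with $\alpha$. Since a decoded codeword can serve as a training sequence, he concluded that a user rate always comes with a rate of channel information.

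This leaves open how much channel information a given user rate forces. The question also bears on privacy, since the gains record motion near the link. Systems that counter wireless sensing by randomizing the channel or the transmitted signal have been built and attacked [5], [6].

The closest information-theoretic problem is state masking, introduced by Merhav and Shamai [7] and developed in [8]. There the state is memoryless and known to the encoder. Here it has long memory and the encoder never sees it. Additive Gaussian masks for a given signal were studied in [9], [10]. We borrow a known principle from additive masking: a strong mask should have a spectrum proportional to the square root of the signal spectrum. For a random walk of length $n$ this produces the factor $(\ln n)^2/\pi^2$, familiar from private continual counting [11]. These results do not cover (1), where the mask multiplies the fading, may have any law, and must leave a message decodable.

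In this paper we fix $\rho$ and $0<R<C_E$, and let $\epsilon=1-\alpha^2$ tend to zero. Yang's formula implies that the best deterministic codes reveal order $\sqrt\epsilon$ nats per symbol. We show that the best randomized codes, with no key shared with the receiver, reveal order $\epsilon\ln^3(1/\epsilon)$. When $\epsilon\to0$ first and $R\uparrow C_E$ afterwards, the minimum is asymptotic to

$$\frac{2}{27\pi^2}\,E\left[\left(\frac{\rho|G_1|^2}{1+\rho|G_1|^2}\right)^2\right]\frac{\epsilon\ln^3(1/\epsilon)}{C_E-R}.$$

To our knowledge, neither this order nor this constant was known.

Section II gives the model and the definition. Section III states and discusses the theorems, and Section IV concludes. The two main proofs are in the appendices.

## II. Model and definition

Logarithms are natural, and complex Gaussian variables are circularly symmetric. The gains in (1) form the stationary process

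$$G_i=\alpha G_{i-1}+\sqrt\epsilon\,W_i,\qquad \epsilon=1-\alpha^2,\quad 0<\alpha<1,$$

where the $W_i$ and $Z_i$ are independent $\mathcal{CN}(0,1)$ variables. Bold letters denote vectors and matrices. The input $\boldsymbol X=(X_1,\dots,X_N)$ is independent of the fading and the noise, and satisfies $E|X_i|^2\le\rho$ for every $i$. Neither terminal has side information. We write

$$\ell=\ln(1/\epsilon),\qquad c(p)=E\ln(1+p|G_1|^2),\qquad v(p)=-c''(p).$$

Thus $C_E=c(\rho)$, $0<c'\le1$, and $v$ is positive and decreasing.

A code of length $N$ and rate $R$ consists of a message $M$ uniform on $\lceil e^{NR}\rceil$ values, an encoder $P_{\boldsymbol X|M}$ meeting the power constraint, and a decoder that sees only $\boldsymbol Y$. The *least channel information* is

$$L_\alpha(R)=\inf\ \limsup_{N\to\infty}\frac1N I(\boldsymbol G;M,\boldsymbol Y).$$

The infimum is over sequences of codes of rate $R$ whose lengths tend to infinity and whose average error probabilities tend to zero. We write $L^{\rm det}_\alpha(R)$ when $\boldsymbol X$ must be a function of $M$. In that case $I(\boldsymbol G;M,\boldsymbol Y)$ is exactly Yang's channel information $I(\boldsymbol G;\boldsymbol X,\boldsymbol Y)$.

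Let $\boldsymbol\Sigma_N=(\alpha^{|i-k|})_{i,k\le N}$ and $\boldsymbol A_N=(\alpha^{|i-k|}X_iX_k^*)_{i,k\le N}$. We use two formulas from [4, Theorem 2 and Appendix II]:

$$I(\boldsymbol G;\boldsymbol X,\boldsymbol Y)=E\ln\det(\boldsymbol I+\boldsymbol A_N), \tag{2}$$

$$\det(\boldsymbol I+\boldsymbol A_N)=\sum_{n=0}^N\ \sum_{i_1<\dots<i_n}\ \prod_{k=1}^{n}|X_{i_k}|^2\prod_{k=1}^{n-1}\left(1-\alpha^{2(i_{k+1}-i_k)}\right). \tag{3}$$

## III. Results and Discussions

Throughout, $\rho>0$ and $0<R<C_E$ are fixed while $\epsilon\to0$. We begin with deterministic codes.

**Theorem 1**: $L_\alpha^{\rm det}(R)=\Theta(\sqrt\epsilon)$.

**Proof**: For $a>0$, the sequence $\ln\det(\boldsymbol I+a\boldsymbol\Sigma_n)$ is subadditive by Fischer's inequality. With $x=1+\alpha^2+a\epsilon$, Szegő's theorem gives

$$\kappa(a):=\inf_n\frac{\ln\det(\boldsymbol I+a\boldsymbol\Sigma_n)}n=\lim_n\frac{\ln\det(\boldsymbol I+a\boldsymbol\Sigma_n)}n=\ln\frac{x+\sqrt{x^2-4\alpha^2}}2\sim\sqrt{a\epsilon}.$$

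Suppose that $n$ symbols have $|X_i|^2\ge a$. Deleting the others, lowering these powers to $a$, and closing the gaps can only decrease (3). Hence $I(\boldsymbol G;\boldsymbol X,\boldsymbol Y)\ge N\theta\kappa(a)$, where $\theta$ is the expected fraction of such symbols.

Let $H_2$ be the binary entropy function. Conditioning on the indicator of $|X_i|^2\ge a$ and using concavity gives

$$\frac1NI(\boldsymbol X;\boldsymbol Y)\le\frac1N\sum_iI(X_i;Y_i|G_i)\le H_2(\theta)+a+\theta\ln(1+\rho/\theta).$$

Take $a=R/2$. Fano's inequality then keeps $\theta$ above a positive constant depending only on $R$ and $\rho$. This proves the lower bound.

For the upper bound, use the Gaussian codes of Appendix II(1) without the mask. By (2) and concavity of $\ln\det$, their mean channel information is at most $\ln\det(\boldsymbol I+\rho\boldsymbol\Sigma_N)$. Thus $L_\alpha^{\rm det}(R)\le\kappa(\rho)$ for small $\epsilon$. $\square$

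A randomized encoder can escape this argument, because decoding $M$ need not reveal $\boldsymbol X$. The next theorem bounds what $\boldsymbol Y$ alone reveals. For $p_0>0$, define

$$m(p_0,R)=\inf\left\{E[P\,1\{P\le p_0\}]:\ P\ge0,\ EP\le\rho,\ Ec(P)\ge R\right\}.$$

Mixing distributions shows that $m$ is convex in $R$. It is therefore continuous on $(0,C_E)$.

**Theorem 2**: Fix $p_0>0$. Every input of length $N\ge1/\epsilon$ that meets the power constraint and has $I(\boldsymbol X;\boldsymbol Y)\ge NR$ satisfies

$$\frac1NI(\boldsymbol G;\boldsymbol Y)\ge\left(\frac{2}{27\pi^2}\,\frac{v(p_0)\,m(p_0,R)^2}{C_E-R}-o(1)\right)\epsilon\ell^3.$$

The $o(1)$ is uniform in $N$ and in the input distribution.

**Proof**: See Appendix I. $\square$

Theorem 2 needs no independence, stationarity or peak constraint on the input. It also bears on Yang's identity

$$I(\boldsymbol X;\boldsymbol Y)=I(\boldsymbol X;\boldsymbol Y|\boldsymbol G)-I(\boldsymbol G;\boldsymbol X,\boldsymbol Y)+I(\boldsymbol G;\boldsymbol Y).$$

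The lower bound in [4, Theorem 5] replaces the last term by zero. Theorem 2 replaces it by a term of order $N\epsilon\ell^3$. The following construction shows that no larger order is valid for all inputs.

Let $V\sim\mathcal N(-\sigma^2/2,\sigma^2)$, so that $Ee^V=1$. Since $c$ is strictly concave and $c(p)\le\sqrt p$, the function $Ec(\rho e^V)$ decreases continuously and strictly from $C_E$ to $0$ as $\sigma$ grows. Let $\sigma_R$ be the value at which it equals $R$.

**Theorem 3**:

$$\limsup_{\epsilon\to0}\frac{L_\alpha(R)}{\epsilon\ell^3}\le\frac{4}{27\pi^2\sigma_R^2}.$$

**Proof**: See Appendix II. $\square$

**Theorem 4**: For every $0<R<C_E$,

$$L_\alpha(R)=\Theta\!\left(\epsilon\ln^3(1/\epsilon)\right)\qquad(\epsilon\to0).$$

Moreover,

$$\lim_{R\uparrow C_E}\liminf_{\epsilon\to0}\frac{(C_E-R)L_\alpha(R)}{\epsilon\ell^3}=\lim_{R\uparrow C_E}\limsup_{\epsilon\to0}\frac{(C_E-R)L_\alpha(R)}{\epsilon\ell^3}=\frac{2\rho^2v(\rho)}{27\pi^2},$$

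where $\rho^2v(\rho)=E\big[(\rho|G_1|^2/(1+\rho|G_1|^2))^2\big]$.

**Proof**: By Fano's inequality, Theorem 2 applies to long reliable codes with any smaller rate in place of $R$. Since $I(\boldsymbol G;M,\boldsymbol Y)\ge I(\boldsymbol G;\boldsymbol Y)$ and $m$ is continuous, its bound holds for $L_\alpha(R)$.

The ratio $c(p)/p$ is decreasing and at most one. Hence $m(p_0,R)\ge R-\rho c(p_0)/p_0$, which is positive for large $p_0$. Together with Theorem 3, this gives the order.

Every $P$ in the definition of $m$ satisfies

$$E[c(\rho)+c'(\rho)(P-\rho)-c(P)]\le C_E-R.$$

By strict concavity, $P\to\rho$ in probability as $R\uparrow C_E$, uniformly over these laws. Thus $m(p_0,R)\to\rho$ for each $p_0>\rho$. Letting $p_0\downarrow\rho$ gives the lower bound on the constant.

Finally, $c'''$ is bounded, so Taylor's formula gives $Ec(\rho e^V)=C_E-\frac12\rho^2v(\rho)\sigma^2+o(\sigma^2)$. Hence $\sigma_R^2\sim2(C_E-R)/(\rho^2v(\rho))$, and Theorem 3 gives the same constant. $\square$

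The three logarithms have an informal explanation. When $|G|^2$ is near $s$, its logarithm changes over $\tau$ symbols with variance about $2\epsilon\tau/s$. This description needs $s\gtrsim\epsilon\tau$. Measuring the received energy over those symbols needs $s\gtrsim\tau^{-1/2}$. For $\tau=\epsilon^{-u}$, the two conditions become $s\gtrsim\epsilon^{w(u)}$, where

$$w(u)=\min\{u/2,\,1-u\},\qquad\left(\int_0^1\sqrt{w(u)}\,du\right)^2=\frac4{27}. \tag{4}$$

Averaging $1/s$ over these fades gives the first logarithm. The number of time scales gives the second. The third appears because the rate gap pays for only a bounded total mask variance, which all the scales must share.

## IV. Conclusions

At fixed SNR and a fixed positive rate below the ergodic capacity, a message sent through slow Gauss–Markov Rayleigh fading must reveal channel information. Private randomness at the encoder lowers the unavoidable amount from order $\sqrt{1-\alpha^2}$ to order $(1-\alpha^2)\ln^3(1/(1-\alpha^2))$, and no code does better. We have found the leading constant in the limit of rates near capacity. At a general fixed rate our bounds differ by a constant factor, and the exact constant remains open.

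## Appendix I

We prove Theorem 2. Fix $p_1>p_0$, an integer $B\ge3$, and $0<\gamma<1/4$. The letter $K$ denotes constants depending only on these parameters, $p_0$ and $\rho$.

Put $u_j=j\ln B/\ell$, and let $j_0,\dots,j_1$ be the integers with $\gamma\le u_j\le1-\gamma$. Pad the input with zeros until $B^{j_1+1}$ divides $N$. This changes neither mutual information, and it multiplies $N$ by $1+o(1)$.

A *$j$-cell* is an integer interval $(a,a+B^j]\subset(0,N]$ with $a$ divisible by $B^j$. Let $P(Q)$ be the average of $|X_i|^2$ over a cell $Q$. Choose an independent uniform index in $(0,N]$, and let $P^{(j)}$ be the value of $P$ on the $j$-cell containing it. Then $EP^{(j)}\le\rho$.

**(1) The rate gap limits the power fluctuations.** Let $Q$ be a $j$-cell with $j_0\le j\le j_1+1$, and put $\tau=B^j$. The integer $n_Q=\lfloor\tau P(Q)\rfloor$ has mean at most $\rho\tau$, so its entropy is at most $1+\ln(1+\rho\tau)$. Condition on $n_Q$, and use the Gaussian maximum entropy bound and concavity of $c$. This gives

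$$I(\boldsymbol X_Q;\boldsymbol Y_Q|\boldsymbol G)\le H(n_Q)+\tau Ec\!\left(\frac{n_Q+1}\tau\right)\le\tau Ec(P(Q))+2+\ln(1+\rho\tau).$$

Now $I(\boldsymbol X;\boldsymbol Y)\le\sum_QI(\boldsymbol X_Q;\boldsymbol Y_Q|\boldsymbol G)$ and $\tau\ge\epsilon^{-\gamma}$. Therefore

$$Ec(P^{(j)})\ge R-o(1). \tag{5}$$

Define

$$\delta(p,q)=c(q)+c'(q)(p-q)-c(p),\qquad\delta_j=E\delta(P^{(j)},P^{(j+1)}).$$

The power of a cell is the average of the powers of its $B$ children. Hence $\delta_j=Ec(P^{(j+1)})-Ec(P^{(j)})$, and

$$\sum_{j=j_0}^{j_1}\delta_j\le C_E-R+o(1). \tag{6}$$

Choose a smooth function $\psi$ on $\mathbb R$ with $0\le\psi'\le\sqrt{v(p_1)}$, such that $\psi'=\sqrt{v(p_1)}$ on $[0,p_0]$ and $\psi'=0$ outside $[-p_1,p_1]$. Put $\phi(p)=p\psi'(p)$. For $p,q\ge0$, the integral form of Taylor's remainder gives

$$\delta(p,q)\ge\tfrac12v(p_1)\,(\min\{p,p_1\}-\min\{q,p_1\})^2.$$

It follows that

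$$(\psi(p)-\psi(q))^2\le2\delta(p,q),\qquad(\phi(p)-\phi(q))^2\le K\delta(p,q). \tag{7}$$

We also have, for real $t$ and $p\ge0$,

$$|\psi(t)-\psi(p)|+|\psi'(t)-\psi'(p)|\le K\frac{|t-p|}{1+p}. \tag{8}$$

For $p\le2p_1$ this is a Lipschitz bound. For $p>2p_1$ the left side is bounded, and it vanishes unless $|t-p|\ge p/2$.

**(2) The channel information splits over cells.** Let $Q=(a,a+B\tau]$ be a $(j+1)$-cell, where $\tau=B^j$ and $0\le j\le j_1$. Denote its children, from left to right, by $Q_1,\dots,Q_B$. Put

$$\boldsymbol\omega_Q=\Big(\tau^{-1/2}\sum_{n\in Q_k}W_n\Big)_{k=1}^B,$$

and let $\boldsymbol\Pi$ be the projection orthogonal to the constant vectors.

The vectors $\boldsymbol\Pi\boldsymbol\omega_Q$ and the sums of $W$ over the largest cells form a $B$-ary Haar expansion of $W_1,\dots,W_N$. They are independent of each other and of $G_0$. List $G_0$ and those sums first, and then list the vectors in order of the left endpoint $a$.

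Every cell containing an index $n\le a$ has left endpoint smaller than $a$. Thus $G_a$ is determined by the variables listed before $\boldsymbol\Pi\boldsymbol\omega_Q$. The chain rule gives

$$I(\boldsymbol G;\boldsymbol Y)\ge\sum_QI(\boldsymbol\Pi\boldsymbol\omega_Q;\boldsymbol Y,G_a). \tag{9}$$

We keep only the terms with $j\ge j_0$.

Fix one such cell. Put $s=|G_a|^2$, $\chi=G_a/|G_a|$ and $\boldsymbol\zeta=\sqrt2\,\mathrm{Re}(\chi^*\boldsymbol\omega_Q)$. Given $G_0,W_1,\dots,W_a$, the vector $\boldsymbol\zeta$ is standard Gaussian in $\mathbb R^B$.

Let $\boldsymbol b=\boldsymbol b(\boldsymbol Y,G_a)\in\mathbb R^B$ be bounded and orthogonal to the constants. Under the product of the laws of $\boldsymbol\Pi\boldsymbol\omega_Q$ and $(\boldsymbol Y,G_a)$, the variable $\exp(\boldsymbol\zeta^T\boldsymbol b-|\boldsymbol b|^2/2)$ has mean one. The Donsker–Varadhan inequality therefore yields

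$$I(\boldsymbol\Pi\boldsymbol\omega_Q;\boldsymbol Y,G_a)\ge E\left[\boldsymbol\zeta^T\boldsymbol b-\tfrac12|\boldsymbol b|^2\right]=E\left[\operatorname{div}_{\boldsymbol\zeta}\boldsymbol b-\tfrac12|\boldsymbol b|^2\right]. \tag{10}$$

The equality is Gaussian integration by parts, which applies to the $\boldsymbol b$ chosen below. In the derivative we hold fixed $\boldsymbol X$, $\boldsymbol Z$, $G_0$, the innovations outside $Q$, and the real Gaussian coordinates in $Q$ orthogonal to $\boldsymbol\zeta$. Thus $\partial W_n/\partial\zeta_l$ equals $\chi/\sqrt{2\tau}$ for $n\in Q_l$, and zero otherwise.

**(3) A test vector for each cell.** We use the cyclic Hilbert matrix

$$H_{lk}=\frac1B\cot\frac{\pi(k-l)}B\quad(k\ne l),\qquad H_{kk}=0.$$

It is antisymmetric and circulant, and it annihilates the constants. Its other eigenvalues have moduli $|1-2r/B|$ for $0<r<B$, so its norm is at most one. Also,

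$$h_B:=\frac1B\sum_{l<k}H_{lk}=\frac1B\sum_{n=1}^{B-1}\Big(1-\frac nB\Big)\cot\frac{\pi n}B$$

is positive, and $h_B\sim(\ln B)/\pi$ as $B\to\infty$.

Write $P_k=P(Q_k)$, and define

$$\hat P_k=\frac1{s\tau}\sum_{i\in Q_k}(|Y_i|^2-1),\qquad\eta=\sqrt{\frac{2\epsilon\tau}s},\qquad\mathcal E=\{\ell^4\epsilon^{w(u_j)}\le s\le1\}.$$

For a number $\lambda_j>0$, take

$$b_l=1_{\mathcal E}\,\lambda_j\eta\sum_kH_{lk}\psi(\hat P_k).$$

Since $\epsilon^{w(u_j)}=\max\{\tau^{-1/2},\epsilon\tau\}$, on $\mathcal E$ we have

$$\frac{\epsilon\tau}s\le\ell^{-4},\qquad\frac1{s\tau}\le\frac1{s^2\tau}\le\ell^{-8}.$$

We now work on $\mathcal E$, and let $\|\cdot\|_r$ denote the $L^r$ norm conditional on $(\boldsymbol X,G_a)$. For $i\in Q$, the Gaussian transition law gives

$$\|G_i-G_a\|_4\le K\sqrt{\epsilon\tau}\le K\ell^{-2}\sqrt s.$$

Expand

$$\hat P_k-P_k=\frac1\tau\sum_{i\in Q_k}|X_i|^2\Big(\frac{|G_i|^2}s-1\Big)+\frac2{s\tau}\sum_{i\in Q_k}\mathrm{Re}(G_iX_iZ_i^*)+\frac1{s\tau}\sum_{i\in Q_k}(|Z_i|^2-1).$$

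The three terms have $L^2$ norms at most $K\ell^{-2}P_k$, $K\sqrt{P_k/(s\tau)}$ and $1/(s\sqrt\tau)$. Hence $\|\hat P_k-P_k\|_2\le K\ell^{-2}(1+P_k)$, and (8) gives

$$\|\psi(\hat P_k)-\psi(P_k)\|_2+\|\psi'(\hat P_k)-\psi'(P_k)\|_2\le K\ell^{-2}. \tag{11}$$

By causality, $\partial\hat P_k/\partial\zeta_l=0$ for $l>k$. The case $l=k$ does not enter the divergence, because $H_{kk}=0$. For $l<k$ we have $\partial\hat P_k/\partial\zeta_l=\eta J_{kl}$, where

$$J_{kl}=\frac1{\tau\sqrt s}\sum_{i\in Q_k}\Big(\frac1\tau\sum_{n\in Q_l}\alpha^{i-n}\Big)\mathrm{Re}(Y_i^*X_i\chi).$$

The inner average lies in $[1-B\epsilon\tau,1]$, and

$$Y_i^*X_i\chi=\sqrt s\,|X_i|^2+(G_i-G_a)^*\chi|X_i|^2+Z_i^*X_i\chi.$$

The same estimates therefore give

$$\|J_{kl}-P_k\|_2\le K\ell^{-2}(1+P_k). \tag{12}$$

From (11) and (12),

$$E[\operatorname{div}_{\boldsymbol\zeta}\boldsymbol b\mid\boldsymbol X,G_a]\ge\lambda_j\eta^2\Big(\sum_{l<k}H_{lk}\phi(P_k)-K\ell^{-2}(1+P(Q))\Big). \tag{13}$$

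Subtracting $\psi(P(Q))$ from every $\psi(\hat P_k)$ leaves $\boldsymbol b$ unchanged. Since $\psi$ is bounded, (7) and (11) give

$$E[\tfrac12|\boldsymbol b|^2\mid\boldsymbol X,G_a]\le\lambda_j^2\eta^2\Big(\sum_k\delta(P_k,P(Q))+K\ell^{-2}\Big). \tag{14}$$

**(4) Summation over the scales.** The variable $s$ is standard exponential and independent of $\boldsymbol X$. Consequently

$$E[\eta^21_{\mathcal E}]=2\epsilon\tau\ell\,w_j,\qquad w_j=w(u_j)+O\!\left(\frac{\ln\ell}\ell\right).$$

Insert (13) and (14) into (10), and sum over the $N/(B\tau)$ cells of this level. Use (7) to replace $\phi(P_k)$ by $\phi(P(Q))$. The contribution of the level to $I(\boldsymbol G;\boldsymbol Y)/N$ in (9) is at least

$$2\epsilon\ell w_j\left\{\lambda_j\left(h_BE\phi(P^{(j+1)})-K\sqrt{\delta_j}-K\ell^{-2}\right)-\lambda_j^2\left(\delta_j+K\ell^{-2}\right)\right\}.$$

By (5) and continuity of $m$, we have $E\phi(P^{(j+1)})\ge\sqrt{v(p_1)}\,m(p_0,R)-o(1)$. There are $O(\ell)$ levels, so (6) gives $\sum_j\sqrt{\delta_j}=O(\sqrt\ell)$. Also,

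$$\sum_j\sqrt{w_j}=\frac{\ell}{\ln B}(\Omega_\gamma+o(1)),\qquad\Omega_\gamma=\int_\gamma^{1-\gamma}\sqrt{w(u)}\,du.$$

Choose $\lambda_j=\lambda\ell/\sqrt{w_j}$ with $\lambda>0$ fixed. Summing and using (6) once more,

$$\frac{I(\boldsymbol G;\boldsymbol Y)}{N\epsilon\ell^3}\ge2\lambda\frac{h_B}{\ln B}\,\Omega_\gamma\sqrt{v(p_1)}\,m(p_0,R)-2\lambda^2(C_E-R)-o(1).$$

All errors are uniform in $N$ and in the input. The supremum of the main terms over $\lambda$ is

$$\Big(\frac{h_B}{\ln B}\Big)^2\,\frac{\Omega_\gamma^2\,v(p_1)\,m(p_0,R)^2}{2(C_E-R)}.$$

Let $B\to\infty$, $\gamma\to0$ and $p_1\downarrow p_0$, and apply (4). $\square$

## Appendix II

We prove Theorem 3. Notation introduced in Appendix I is no longer in force. Fix $0<\sigma<\sigma_R$ and $\gamma>0$. Choose $\rho'<\rho$ and an integer $T$ such that

$$R<Ec(\rho'e^V)-\frac1T\ln(1+T\rho),\qquad V\sim\mathcal N(-\sigma^2/2,\sigma^2). \tag{15}$$

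Constants $K$ may depend on these parameters, but not on $\epsilon$ or $N$.

**(1) The code.** Put $w_\gamma=w+\gamma$, and define

$$q(\omega)=\epsilon+\sum_{1\le k\le1/\epsilon}\frac{2-2\cos k\omega}{k^2\sqrt{w_\gamma(\ln k/\ell)}},\qquad\Lambda=\frac1{2\pi}\int_{-\pi}^\pi\frac{d\omega}{q(\omega)}.$$

Let $\{V_b\}$ be a stationary Gaussian process with mean $-\sigma^2/2$ and spectral density $\sigma^2/(\Lambda q)$. Its variance is $\sigma^2$. Let $\{\Theta_b\}$ be i.i.d. uniform on the unit circle and independent of $\{V_b\}$. These two processes form the mask, and they are private to the encoder.

Let $N=nT$, and draw a codebook with i.i.d. $\mathcal{CN}(0,\rho')$ entries. Divide the selected codeword $\boldsymbol U$ into $n$ blocks of length $T$, and send

$$\boldsymbol X_b=e^{V_b/2}\Theta_b\boldsymbol U_b.$$

In one block, the effective gain vector $\boldsymbol H=e^{V_1/2}\Theta_1(G_1,\dots,G_T)$ has covariance $\boldsymbol\Sigma_T$. Gaussian maximum entropy and concavity of $\ln\det$ give

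$$I(\boldsymbol U_1;\boldsymbol Y_1)\ge I(\boldsymbol U_1;\boldsymbol Y_1|\boldsymbol H)-I(\boldsymbol H;\boldsymbol Y_1|\boldsymbol U_1)\ge T\,Ec(\rho'e^V)-\ln\det(\boldsymbol I+\rho\boldsymbol\Sigma_T).$$

The determinant tends to $1+T\rho$. By (15), there is $R'>R$ with $I(\boldsymbol U_1;\boldsymbol Y_1)>TR'$ for all small $\epsilon$.

Let $\imath$ be the information density of $(\boldsymbol U_1,\boldsymbol Y_1)$. The decoder looks for a unique codeword with $\sum_b\imath(\boldsymbol U_b;\boldsymbol Y_b)>NR'$. The fading and the mask are independent mixing processes, so the ergodic theorem shows that the true codeword passes with probability tending to one. For any other codeword, $\exp(\sum_b\imath)$ has mean one given $\boldsymbol Y$. It therefore passes with probability at most $e^{-NR'}$. Hence the mean error probability tends to zero.

The mean of $I(\boldsymbol G;M,\boldsymbol Y)$ over codebooks is $I(\boldsymbol G;\boldsymbol Y|\boldsymbol U)$. By Markov's inequality, a fraction at least $\gamma/(1+\gamma)$ of the codebooks have at most $1+\gamma$ times this value. The fraction that violates a power constraint is at most $KNe^{-NR}$, by Chebyshev's inequality. So there are reliable admissible codes showing that

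$$L_\alpha(R)\le(1+\gamma)\limsup_{N\to\infty}\frac1NI(\boldsymbol G;\boldsymbol Y|\boldsymbol U). \tag{16}$$

With $V_b=0$ and $\Theta_b=1$, the same argument gives the deterministic codes used in Theorem 1.

**(2) The size of $\Lambda$.** For $0\le\omega\le\pi$,

$$\sum_{k\ge1}\frac{2-2\cos k\omega}{k^2}=\pi\omega-\frac{\omega^2}2.$$

For $x\ge1$, the terms with $k>x$ total at most $8/x$, and those with $k<x$ total at most $x\omega^2$. In particular, $q(\omega)\ge(\epsilon+\omega)/K$.

For $\ell\epsilon\le\omega\le1/\ell$, keep only the terms with $1/(\ell\omega)\le k\le\ell/\omega$. This gives, uniformly,

$$q(\omega)\ge(1-o(1))\frac{\pi\omega}{\sqrt{w_\gamma(\ln(1/\omega)/\ell)}}.$$

The remaining frequencies contribute $O(\ln\ell)$ to $\Lambda$. Therefore

$$\Lambda\le(1+o(1))\frac\ell{\pi^2}\int_0^1\sqrt{w_\gamma(u)}\,du. \tag{17}$$

**(3) A smoothed logarithm of the fading power.** Let $\mathcal G$ be the whole two-sided fading process, and put $\Gamma_b=G_{bT}$.

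**Lemma**: There is a sequence $\{\xi_b\}$ of functions of $\mathcal G$, jointly stationary with $\{\Gamma_b\}$, such that

$$E\xi_0^2\le K,\qquad E\left[(1+|\Gamma_0|^4)(|\Gamma_0|^2-e^{\xi_0})^2\right]\le K\epsilon\ell, \tag{18}$$

and, uniformly for $1\le k\le1/\epsilon$,

$$E(\xi_k-\xi_0)^2\le2T\epsilon k\ell\,\big(w(\ln k/\ell)+o(1)\big). \tag{19}$$

**Proof**: Put $d=\epsilon^{1/6}$, and define

$$a_b=\max\{|\Gamma_b|,d\},\qquad\frac1{\tilde a_b}=\inf_{k\in\mathbb Z}\Big(\frac1{a_{b+k}}+\sqrt\epsilon\,|k|\Big),\qquad\xi_b=2\ln\tilde a_b.$$

Then $\tilde a_b\ge a_b$ and $|1/\tilde a_k-1/\tilde a_0|\le\sqrt\epsilon\,|k|$.

We first bound $\Delta=\tilde a_0-a_0$. The process $\nu_k=\Gamma_k-\alpha^{T|k|}\Gamma_0$ is independent of $\Gamma_0$, and $a_k-a_0\le|\nu_k|$. Only indices with $a_k>a_0$ give positive terms in the first supremum below, so

$$\Delta=\sup_k\frac{a_k-a_0-\sqrt\epsilon\,|k|a_0a_k}{1+\sqrt\epsilon\,|k|a_k}\le\sup_k\left(|\nu_k|-\sqrt\epsilon\,a_0^2|k|\right).$$

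For $k>0$, summation by parts gives $|\nu_k|\le2\sqrt\epsilon\max_{i\le kT}|W_1+\dots+W_i|$. Put $\Xi_x=\max_{|k|\le x}|\nu_k|$. Doob's inequality and time reversibility give $E\,\Xi_x^{12}\le K(\epsilon x)^6$ for all $x>0$.

Set $\tau=a_0^{-4}$, and split $|k|>\tau$ into dyadic ranges. Since $(y-z)^+\le y^3/z^2$ for $y\ge0$ and $z>0$,

$$\Delta\le\Xi_\tau+\sum_{i\ge1}\frac{\Xi_{2^i\tau}^3}{4^{i-1}\epsilon\tau}.$$

Given $\Gamma_0$, the right side has $L^4$ norm at most $K\sqrt{\epsilon\tau}$. Thus

$$E[\Delta^4|\Gamma_0]\le K\epsilon^2a_0^{-8},\qquad E[\Delta^2|\Gamma_0]\le K\epsilon a_0^{-4}. \tag{20}$$

We have $\epsilon a_0^{-6}\le1$ and $\Pr(a_0\le x)\le x^2$. The latter, with $a_0\ge d$, implies

$$Ea_0^{-2}\le K\ell,\qquad E[a_0^{-r}1\{a_0\ge x\}]\le Kx^{2-r}\quad(r=6,8). \tag{21}$$

The first bound in (18) now follows from $|\xi_0|\le2|\ln a_0|+2\Delta/a_0$. For the second, note that

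$$\big||\Gamma_0|^2-e^{\xi_0}\big|\le d^2\,1\{|\Gamma_0|<d\}+2a_0\Delta+\Delta^2.$$

By (20), its second moment given $\Gamma_0$ is at most $K\epsilon a_0^{-2}$. Then (21) completes the proof of (18).

To prove (19), fix $k$ and define $t\in[d,1]$ by

$$t^2=\epsilon^{w(\ln k/\ell)}=\max\{k^{-1/2},\epsilon k\}.$$

Write $\xi_b=\xi_b^{(1)}+\xi_b^{(2)}+\xi_b^{(3)}$, where

$$\xi_b^{(1)}=2\ln\max\{|\Gamma_b|,t\},\qquad\xi_b^{(2)}=2\ln\frac{\max\{\tilde a_b,t\}}{\max\{a_b,t\}},\qquad\xi_b^{(3)}=2\ln\min\{\tilde a_b/t,1\}.$$

For a real Lipschitz function $f$ on $\mathbb C=\mathbb R^2$, the Hermite expansion and the inequality $1-x^r\le r(1-x)$ give

$$E(f(\Gamma_k)-f(\Gamma_0))^2\le(1-\alpha^{Tk})\,E|\nabla f(\Gamma_0)|^2.$$

Applying this to the first part,

$$E(\xi_k^{(1)}-\xi_0^{(1)})^2\le\frac{4T\epsilon k}{1+\alpha}\int_{t^2}^\infty\frac{e^{-s}}s\,ds\le\frac{4T\epsilon k}{1+\alpha}\big(\ell\,w(\ln k/\ell)+1\big).$$

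The second part satisfies $0\le\xi_0^{(2)}\le2\Delta/\max\{a_0,t\}$. When $a_0<t/2$, it vanishes unless $\Delta>t/2$. By (20) and (21),

$$E(\xi_0^{(2)})^2\le4E\Big[\frac{\Delta^2}{a_0^2}1\{a_0\ge t/2\}\Big]+\frac{16E\Delta^4}{t^4}\le\frac{K\epsilon}{t^4}\le K\epsilon k.$$

For the third part there are two cases. If $t^2=\epsilon k$, then

$$E(\xi_0^{(3)})^2\le\int_0^{t^2}\ln^2(t^2/s)\,ds=2\epsilon k.$$

If $t^4=1/k$, use the fact that $\xi_b^{(3)}$ is a $2t$-Lipschitz function of $1/\tilde a_b$. The increment $\xi_k^{(3)}-\xi_0^{(3)}$ is at most $2t\sqrt\epsilon\,k$ in absolute value, and it is nonzero with probability at most $2t^2$. Its second moment is therefore at most $8\epsilon k$.

So the increments of the second and third parts have second moments $O(\epsilon k)$. Minkowski's inequality gives (19). $\square$

**(4) The channel information of the code.** Split the noise as $Z_i=Z_i'+Z_i''$, with independent Gaussian parts of variance $1/2$. For $i$ in block $b$, put $Y_i^\circ=\Gamma_bX_i+Z_i'$. Also put $F_b=\xi_b+V_b$ for $1\le b\le n$. The chain rule gives

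$$I(\boldsymbol G;\boldsymbol Y|\boldsymbol U)\le I(\mathcal G;\boldsymbol Y|\boldsymbol Y^\circ,\boldsymbol U)+I(\mathcal G;\boldsymbol Y^\circ|\boldsymbol F,\boldsymbol U)+I(\mathcal G;\boldsymbol F)=:I_1+I_2+I_3.$$

The first term is bounded by Gaussian maximum entropy:

$$I_1\le h(\boldsymbol Y-\boldsymbol Y^\circ)-h(\boldsymbol Z'')\le2\sum_b\sum_{i\text{ in block }b}E|(G_i-\Gamma_b)X_i|^2\le4\rho T\epsilon N.$$

For the second term, condition on $(\mathcal G,\boldsymbol F,\boldsymbol U)$, which determines $\boldsymbol V$. The blocks of $\boldsymbol Y^\circ$ are then independent. In block $b$, the component orthogonal to $\boldsymbol U_b$ is pure noise, and the component along $\boldsymbol U_b$ has uniform phase. The only informative statistic is $r=2|\boldsymbol U_b^H\boldsymbol Y_b^\circ|^2/|\boldsymbol U_b|^2$. Its density is

$$p_\lambda(r)=e^{-r-\lambda}g(\lambda r),\qquad g(z)=\sum_{k\ge0}\frac{z^k}{(k!)^2},\qquad\lambda=2|\boldsymbol U_b|^2e^{V_b}|\Gamma_b|^2.$$

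Since $0\le g'\le g$ and $g''\ge0$, we have $\partial_\lambda^2\ln p_\lambda(r)\ge-r^2$. The score has mean zero, and $Er^2=\lambda^2+4\lambda+2$. Taylor's formula thus gives

$$D(p_\lambda\|p_{\lambda'})\le\tfrac12(\lambda^2+4\lambda+2)(\lambda-\lambda')^2.$$

Mutual information is at most the mean divergence from any reference law. We use the reference with $\lambda'=2|\boldsymbol U_b|^2e^{F_b}$, which depends only on $(\boldsymbol F,\boldsymbol U)$. The variables $|\boldsymbol U_b|^2$ and $e^{V_b}$ are independent of $\mathcal G$, and their moments do not depend on $\epsilon$. By (18),

$$I_2\le Kn\,E\left[(1+|\Gamma_0|^4)(|\Gamma_0|^2-e^{\xi_0})^2\right]\le KN\epsilon\ell.$$

For the third term, let $\boldsymbol T_n(f)$ denote the $n\times n$ Toeplitz matrix with symbol $f$. The covariance of $\boldsymbol V$ is $(\sigma^2/\Lambda)\boldsymbol T_n(1/q)$. Cauchy–Schwarz in the frequency domain gives

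$$(\boldsymbol x^T\boldsymbol y)^2\le(\boldsymbol x^T\boldsymbol T_n(q)\boldsymbol x)(\boldsymbol y^T\boldsymbol T_n(1/q)\boldsymbol y),$$

and hence $\boldsymbol T_n(1/q)^{-1}\preceq\boldsymbol T_n(q)$. Taking the law of $\boldsymbol V$ as the reference, we obtain

$$I_3\le\frac\Lambda{2\sigma^2}E[\boldsymbol\xi^T\boldsymbol T_n(q)\boldsymbol\xi].$$

Because $q$ is a trigonometric polynomial, the boundary terms in this quadratic form have bounded mean as $n\to\infty$. Therefore

$$\limsup_{N\to\infty}\frac{I_3}N\le\frac\Lambda{2T\sigma^2}\left(\epsilon E\xi_0^2+\sum_{1\le k\le1/\epsilon}\frac{E(\xi_k-\xi_0)^2}{k^2\sqrt{w_\gamma(\ln k/\ell)}}\right).$$

For small $\epsilon$, (19) bounds the sum by

$$2T\epsilon\ell\sum_{1\le k\le1/\epsilon}\frac{\sqrt{w_\gamma(\ln k/\ell)}}k=(2+o(1))\,T\epsilon\ell^2\int_0^1\sqrt{w_\gamma(u)}\,du.$$

Combining the three terms with (16) and (17), we find

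$$\limsup_{\epsilon\to0}\frac{L_\alpha(R)}{\epsilon\ell^3}\le\frac{1+\gamma}{\pi^2\sigma^2}\left(\int_0^1\sqrt{w_\gamma(u)}\,du\right)^2.$$

Let $\gamma\to0$ and $\sigma\uparrow\sigma_R$, and apply (4). $\square$
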